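# Networks That Maximize Causal Effects in Connected Populations with Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhadra and Schweinberger (2025) obtain the total causal effect of an intervention under spillover and contagion in closed form, and suggest that influencers and communities can amplify it. We ask which network amplifies it most, and by how much. The effect is not concave in the network. Nevertheless, when contagion is positive and the intervention harms nobody, its maximum equals the value of an explicit convex program, whose multipliers give an optimal network. This holds for arbitrary unit-dependent weights and arbitrary restrictions on who may be tied to whom. We derive closed forms for equal effects, for influencers, and for negative contagion. With unrestricted ties, optimal networks join responsive to unresponsive units, and a responsive share $p$ of the population can produce an effect of order $\sqrt p$. The maximum is differentiable in the weights, and the loss from using estimated weights is quadratic in the estimation error.

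*Keywords:* Geometric Programming, Interference, Katz–Bonacich Centrality, Network Design, Peer Influence

## 1 Introduction

When outcomes are contagious, the effect of an intervention depends on the network, and decision makers can often shape that network. For example, a health agency may offer coaching ($X\in\{0,1\}$) to increase exercise ($Y\in\mathbb R$) through an app that also assigns training partners. Some participants respond strongly to coaching and others hardly at all. The agency could gather the strong responders in a community, give each of them a following of weak responders, or assign partners at random.

Bhadra and Schweinberger (2025), hereafter BS, compute the total causal effect for households and for low-rank random graphs. In the latter case they scale contagion by the spectral norm of the network. This scaling makes networks comparable, because it holds fixed the distance to the point where contagion becomes explosive. BS mention influencers and communities as ways to amplify interventions, but do not optimize over networks.

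Related work falls into three groups.

- One group optimizes interventions on a given network (e.g., Galeotti et al., 2020; Ananth, 2026; Cao et al., 2026).
- A second assigns units to pairs or disjoint peer groups (Bhattacharya, 2009; Carrell et al., 2013).
- The closest designs networks for the linear games of Ballester et al. (2006). Under costs or budgets for ties, optimal networks are nested split graphs or weighted analogues (Belhaj et al., 2016; Li, 2023). These results narrow the search to a large class of networks, but do not in general identify the maximizer or the maximum.

We know of no earlier solution under a spectral constraint.

### 1.1 Contributions

We study the largest value of

$$\tau_T(Z)=\frac1N\,\mathbf 1^\top\Big(I-\Delta\,\frac{Z}{\|Z\|}\Big)^{-1}\theta$$

over networks $Z$. Here $\theta_i$ is the main effect plus the spillover effect of unit $i$, and $\Delta$ is the diagonal matrix of contagion weights.

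1. We show that two networks can be merged so that every unit receives at least the root mean square of its two effects. We then determine the maximum of $\tau_T$ and a maximizer. The solution is exact for weighted networks of any size and asymptotically exact for unweighted graphs (Section 2).
2. We give closed forms and describe the optimal networks. With unrestricted ties and varying effects, the low-rank graphs of BS are never optimal, but the best of them captures more than half of the attainable gain (Section 3).
3. We show that the maximum admits standard inference and that estimated networks have quadratic regret (Section 4). Section 5 gives numerical values.

We assume throughout that the $\theta_i$ are nonnegative and that rewiring does not change the weights. Effects of mixed sign are not covered. The experiment of Carrell et al. (2013) shows that invariance under rewiring is a substantive assumption.

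### 1.2 Notation

A *network* is a symmetric nonnegative $N\times N$ matrix $Z$ with zero diagonal and positive degrees $N_i=\sum_jZ_{ij}$. A *graph* is a network with entries in $\{0,1\}$. We write $\|Z\|$ for the spectral norm and $A=Z/\|Z\|$. For vectors, $\langle a,b\rangle=a^\top b/N$ and $\|a\|^2=\langle a,a\rangle$, and inequalities are entrywise. Units are indexed by $i,j$ and groups of units by $k,l$. A vector indexed by groups is also read as a vector indexed by units.

## 2 The Largest Total Causal Effect

We use two conditions. The first is the model of BS with spectral scaling, extended to weighted ties.

**Condition 1.** Given $Z$, the assignment $X$ is independent of the potential outcomes and has full support. Outcomes are integrable and

$$\mathbb E[Y_i\mid X,Y_{-i},Z]=\alpha_i+\beta_iX_i+\frac{\gamma_i}{N_i}\sum_jZ_{ij}X_j+\delta_i\sum_jA_{ij}Y_j,$$

where $|\delta_i|<1$ and the weights do not depend on $Z$.

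Put $\theta_i=\beta_i+\gamma_i$, and let $v_i(Z)$ be the expected effect on unit $i$ of treating everybody rather than nobody. Taking expectations given $(X,Z)$ yields

$$v(Z)=\theta+\Delta A\,v(Z),\qquad \tau_T(Z)=\langle\mathbf 1,v(Z)\rangle. \tag{1}$$

Mean outcomes are linear in the assignment, so the total causal effect of BS is $\lim_N\mathbb E\,\tau_T(Z)$.

**Condition 2.** The units form $K$ groups with population shares $\pi_k>0$. Units of group $k$ have weights $\theta_k\ge0$ and $\delta_k\in(0,1)$. A symmetric set $H$ lists the pairs of groups that may be tied. Every group occurs in $H$, and every connected component of $H$ contains a group with $\theta_k>0$. If $(k,k)\in H$, group $k$ has at least two units.

A network is *feasible* if all its ties join pairs in $H$. Taking $K=N$ allows every unit its own weights and every tie to be permitted or forbidden separately.

When all weights are equal, $\tau_T$ is a convex function of $A$. Minimizing it is therefore tractable, and for signed ties this leads to the Lovász number (Wolff, 2025). Maximizing a convex function is usually hard. The first theorem explains why it is not hard here.

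**Theorem 1.** Let Conditions 1 and 2 hold. Let $Z,Z'$ be feasible networks with effects $v>0$ and $v'$. For $t\in[0,1)$ define

$$w_i=\sqrt{(1-t)\,v_i^2+t\,v_i'^2},\qquad Z^{(t)}_{ij}=\frac{(1-t)\,v_iv_jA_{ij}+t\,v_i'v_j'A'_{ij}}{w_iw_j}.$$

Then:

1. The network $Z^{(t)}$ is feasible and $v(Z^{(t)})\ge w$.
2. If $\theta>0$, every local maximum of $\tau_T$ over feasible networks is a global maximum.

Interpolating squares is a classical device for Dirichlet energies (see Brasco and Franzina, 2014). Here the network is interpolated along with the effects.

To compute the maximum, call $(r,s)\in(0,\infty)^{2K}$ *admissible* if

$$r_k>\delta_ks_k\ \text{ for all }k,\qquad r_k+r_l\le2\sqrt{s_ks_l}\ \text{ for all }(k,l)\in H.$$

Call a pair $(k,l)\in H$ *tight* if its constraint is an equality. Define

$$G(r,s)=\sum_{k=1}^K\pi_k\,\frac{(\delta_k+\theta_kr_k)^2}{4\delta_k\,(r_k-\delta_ks_k)},\qquad V=\inf_{(r,s)\text{ admissible}}G(r,s). \tag{2}$$

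**Theorem 2.** Let Conditions 1 and 2 hold. Then:

1. Problem (2) is convex in $(\log r,\log s)$, its infimum is attained, and
$$\max_{Z\text{ feasible}}\tau_T(Z)=V.$$
One optimal network is constant on pairs of groups. Its $K\times K$ block matrix $B$ is given by the Lagrange multipliers of (2) through Equation (S5).
2. Let $(r,s)$ be a minimizer. Every optimal network has ties only between tight pairs, and gives each unit of group $k$ the effect
$$v_k^*=\frac{\delta_k+\theta_kr_k}{2\,(r_k-\delta_ks_k)}. \tag{3}$$
3. Let $N\to\infty$ with $K$, $H$ and the weights fixed, and let the shares tend to positive limits, at which $V$ and $B$ are evaluated. The maximum of $\tau_T$ over feasible graphs tends to $V$. If ties between units of groups $k$ and $l$ are drawn independently with probability $\rho_NB_{kl}\le1$, where $N\rho_N/\log N\to\infty$, then $\tau_T(Z)\to V$ in probability.

Problem (2) is a geometric program (Boyd et al., 2007), with $2K$ variables whatever the population size. The maximum in Theorem 2 ranges over all feasible networks, including those with hubs or unequal degrees inside a group. None of these beats the best stochastic block model, which may be sparse.

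## 3 Examples

In this section all groups share one contagion weight $\delta$. We write $\bar\theta=\sum_k\pi_k\theta_k$ and $\sigma=(\sum_k\pi_k\theta_k^2)^{1/2}$.

### 3.1 Equal Effects and Restricted Ties

**Corollary 1.** Under Conditions 1 and 2 with $\theta_k=\beta+\gamma$ for all $k$,

$$V=(\beta+\gamma)\,\frac{1+\delta h}{1-\delta^2},\qquad h=\min\Big\{\sum_k\pi_ky_k:\ y>0,\ y_ky_l\ge1\text{ for all }(k,l)\in H\Big\}.$$

One network is optimal for all $\delta\in(0,1)$ simultaneously. Moreover $h\le1$, with equality if and only if some feasible network has equal degrees.

The restrictions on ties thus matter through one number. For instance, if a share $p$ of the units may be tied only to the others and vice versa, then $h=2\sqrt{p(1-p)}$. With equal effects, no arrangement of influencers or communities improves on a regular network.

### 3.2 Influencers

Suppose a share $p\in(0,1)$ of the units, the influencers, have $\theta_i=1$. The others, the followers, have $\theta_i=0$. This describes an intervention that reaches only the influencers and spreads by contagion alone.

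**Corollary 2.** Under Conditions 1 and 2 with all ties permitted, let $p^*=(1-\delta)^2/\{4+(1-\delta)^2\}$. Then

$$V=\begin{cases}\dfrac{p+\delta\sqrt{p(1-p)}}{1-\delta^2}&\text{if }p\le p^*,\\[3mm]\dfrac{p+\sqrt{p^2+\delta\,p(1-p)}}{2(1-\delta)}&\text{if }p\ge p^*.\end{cases}$$

For $p\le p^*$, the maximum is attained with ties only between influencers and followers. For $p>p^*$, it is attained by adding ties among influencers. Ties among followers are never needed.

A regular network yields $p/(1-\delta)$, whereas $V\sim\delta\sqrt p/(1-\delta^2)$ as $p\to0$. If there are $m$ followers per influencer for an integer $m\ge4/(1-\delta)^2$, disjoint stars are exactly optimal among all networks.

### 3.3 Communities

Every regular network has $\tau_T=\bar\theta/(1-\delta)$. We measure the gain over this benchmark and set

$$\Gamma(Z)=\tau_T(Z)-\frac{\bar\theta}{1-\delta},\qquad\Gamma_1=\frac{\delta\,(\sigma-\bar\theta)}{2(1-\delta)}.$$

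**Corollary 3.** Let Conditions 1 and 2 hold with all ties permitted, and suppose the $\theta_k$ are not all equal.

1. A network without ties between groups has $\Gamma(Z)\le0$.
2. If $-\ell$ is the smallest eigenvalue of $A$, then $\Gamma(Z)\le\Gamma_1(1+\ell)/(1+\delta\ell)$. The rank-one block matrix $B_{kl}\propto(\theta_k+\sigma)(\theta_l+\sigma)$ has gain $\Gamma_1$.
3. Let $(r,s)$ minimize (2). The scores $r_k$ are not all equal, and $\theta_k>\theta_l$ implies $r_k\le r_l$. Any two ties $ij$ and $i'j'$ of an optimal network satisfy
$$(r_i-r_{i'})(r_j-r_{j'})\le0.$$
Hence there is a threshold $r^*$ such that no tie joins two units with scores below $r^*$, or two units with scores above $r^*$.
4. The largest gain satisfies $\Gamma_1<\max_Z\Gamma(Z)\le2\Gamma_1/(1+\delta)$.

The low-rank graphs of BS have a positive semidefinite mean matrix $P$ and satisfy $\|Z-P\|/\|Z\|=o_P(1)$, so $\ell=o_P(1)$. By part 2, their limiting gain is at most $\Gamma_1$, whatever the number and sizes of their communities. Rank one already attains this bound.

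Doing better requires a negative eigenvalue of the same order as the largest one. Part 3 describes how it arises. Optimal networks match units in reverse order of their scores, and at most one score level has ties within itself.

### 3.4 Negative Contagion

In the low-rank graphs of BS with equal weights, negative contagion reduces the total effect. On other graphs it can increase it.

**Proposition 1.** In the setting of Theorem 2.3, let all ties be permitted and let the common contagion weight be $\delta\in(-1,0)$. Then

$$\lim_{N\to\infty}\ \max_{Z\text{ a graph}}\tau_T(Z)=\bar\theta+\frac{\delta^2}{1-\delta^2}\cdot\frac{\bar\theta+\sigma}2.$$

The optimal graphs in the proof tie everybody to a vanishing share of hubs. The hubs move against the population, and the population moves against the hubs, so the two negative steps reinforce the intervention.

## 4 Statistical Implications

### 4.1 Model-Based Estimators

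In practice the weights $\eta=(\theta_1,\dots,\theta_K,\delta_1,\dots,\delta_K)$ are estimated. Optimal values are often nondifferentiable functions of parameters, which rules out regular estimation (Hirano and Porter, 2012). That does not happen here, even when the optimal network is not unique.

**Proposition 2.** Let Conditions 1 and 2 hold with $\theta>0$, and let $(r,s)$ minimize (2).

1. The maximum $V$ is differentiable at $\eta$, with
$$\frac{\partial V}{\partial\theta_k}=\frac{\pi_kr_kv_k^*}{\delta_k},\qquad\frac{\partial V}{\partial\delta_k}=\frac{\pi_kr_kv_k^*(v_k^*-\theta_k)}{\delta_k^2}.$$
2. There are $C,\varepsilon>0$, depending only on $\eta$, $\pi$ and $H$, with the following property. If $\|\hat\eta-\eta\|_\infty\le\varepsilon$ and $\hat Z$ is any network that is optimal for $\hat\eta$, then
$$0\le V(\eta)-\tau_T(\hat Z;\eta)\le C\,\|\hat\eta-\eta\|_\infty^2.$$

For fixed $\pi$ and $H$, an asymptotically normal estimator of $\eta$ therefore yields delta-method confidence intervals for $V$. An error of order $n^{-1/2}$ from a pilot study costs only order $n^{-1}$ in the total effect.

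### 4.2 Design-Based Estimators

BS show that contagion violates the exposure assumptions behind design-based estimators of $\tau_T$. A good network can be chosen without estimating either $\tau_T$ or $\delta$.

The rank-one network of Corollary 3 depends only on the ratios of the $\theta_k$. If spillover is proportional to the main effect, these are the ratios of the $\beta_k$, which a randomized trial among unconnected units identifies. That network secures at least the fraction $(1+\delta)/2$ of the largest gain. Letting $p\to0$ in Corollary 2 shows that this guarantee is sharp.

## 5 Numerical Illustration

Table 1 evaluates the formulas for the population of Section 3.2 with $\delta=1/2$, so that $p^*=1/17$. When one unit in a hundred responds, the optimal network nearly quadruples the effect obtained on a regular network.

**Table 1.** Total causal effects for $\delta=1/2$, computed from Corollaries 2 and 3.

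| $p$ | Regular network | Best low-rank graph (limit) | Maximum $V$ | Upper bound in Corollary 3.4 |
|---|---|---|---|---|
| 0.01 | 0.0200 | 0.0650 | 0.0797 | 0.0800 |
| 0.10 | 0.2000 | 0.3081 | 0.3345 | 0.3442 |
| 0.50 | 1.0000 | 1.1036 | 1.1124 | 1.1381 |

## Supplementary Materials

All proofs follow the references.

---

# Supplement

We use two standard facts.

- For a symmetric nonnegative matrix $Z$ and a vector $\phi>0$, the norm $\|Z\|$ lies between the smallest and largest of the ratios $(Z\phi)_i/\phi_i$. These are the Collatz–Wielandt bounds.
- The matrix $(I-\Delta A)^{-1}=\sum_{n\ge0}(\Delta A)^n$ has norm at most $1/(1-\max_i|\delta_i|)$. Under Condition 2 it is nonnegative, so $v(Z)\ge\theta\ge0$.

## S.1 Proof of Theorem 1

The matrix $Z^{(t)}$ contains every tie of $Z$ and only ties of $Z$ or $Z'$, so it is feasible. Write $Z^{(t)}=DAD+D'A'D'$ with

$$D=\operatorname{diag}(\sqrt{1-t}\,v_i/w_i),\qquad D'=\operatorname{diag}(\sqrt t\,v_i'/w_i).$$

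Since $D^2+D'^2=I$, every vector $x$ satisfies $|\langle x,Z^{(t)}x\rangle|\le\|Dx\|^2+\|D'x\|^2=\|x\|^2$. Thus $\|Z^{(t)}\|\le1$, and the normalized matrix $A^{(t)}$ is entrywise at least $Z^{(t)}$.

Put $a_i=(1-t)v_i/w_i$ and $a_i'=tv_i'/w_i$. Then $a_i+a_i'\le1$ by Jensen's inequality, and

$$(Z^{(t)}w)_i=a_i(Av)_i+a_i'(A'v')_i.$$

Using $\theta_i\ge0$ and (1),

$$\theta_i+\delta_i(A^{(t)}w)_i\ge a_i\{\theta_i+\delta_i(Av)_i\}+a_i'\{\theta_i+\delta_i(A'v')_i\}=a_iv_i+a_i'v_i'=w_i.$$

So $(I-\Delta A^{(t)})w\le\theta$. Multiplying by the nonnegative inverse proves part 1.

If $\theta>0$, then $v>0$ for every network. Part 1 and Jensen's inequality give

$$\tau_T(Z^{(t)})\ge(1-t)\,\tau_T(Z)+t\,\tau_T(Z').$$

Also $\|Z\|\,Z^{(t)}\to Z$ as $t\to0$, and $\tau_T$ is invariant under scaling. Hence $Z$ is not a local maximum if $\tau_T(Z')>\tau_T(Z)$. ∎

## S.2 Proof of Theorem 2

Call a symmetric nonnegative $K\times K$ matrix $B$ supported on $H$ a *block design* if $T=B\operatorname{diag}(\pi)$ satisfies $T\phi=\phi$ for some $\phi>0$. Its value is $\tau(B)=\pi^\top(I-\Delta T)^{-1}\theta$. Lemma 1 in Section S.8 turns block designs into networks with the same value.

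*Step 1: upper bound.* Let $(r,s)$ be any admissible point. Write $G=\sum_k\pi_kg_k$, define $v_k^*>0$ by (3), and put

$$e_{kl}=\sqrt{s_ks_l}-\frac{r_k+r_l}2.$$

Completing the square shows that, for every real $x$,

$$g_k-\Big(\frac{r_k}{\delta_k}-s_k\Big)(x-v_k^*)^2=x-r_k\,x\,\frac{x-\theta_k}{\delta_k}+s_kx^2. \tag{S1}$$

Let $Z$ be feasible with effects $v$, and put $f_i=\sqrt{s_i}\,v_i$. Apply (S1) with $x=v_i$, use $(v_i-\theta_i)/\delta_i=(Av)_i$, and average over units. By symmetry of $A$,

$$\sum_ir_iv_i(Av)_i=\sum_{i,j}A_{ij}v_iv_j\frac{r_i+r_j}2=f^\top Af-\sum_{i,j}A_{ij}v_iv_je_{ij}.$$

Therefore

$$G(r,s)-\tau_T(Z)=\frac1N\sum_i\Big(\frac{r_i}{\delta_i}-s_i\Big)(v_i-v_i^*)^2+\frac1N\sum_{i,j}A_{ij}v_iv_je_{ij}+\langle f,(I-A)f\rangle. \tag{S2}$$

All three terms are nonnegative, so $\tau_T(Z)\le G(r,s)$.

*Step 2: convexity and attainment.* We have

$$g_k=\frac{(\delta_k+\theta_kr_k)^2}{4\delta_kr_k}\sum_{n\ge0}\Big(\frac{\delta_ks_k}{r_k}\Big)^n.$$

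This is a sum of monomials with nonnegative coefficients. So are the constraint functions $\delta_ks_k/r_k$ and $(r_k+r_l)/(2\sqrt{s_ks_l})$. All are therefore convex in $(\log r,\log s)$.

The point $r=s=\mathbf 1$ is admissible. On a nonempty admissible sublevel set $\{G\le L\}$, the following bounds hold.

- If $\theta_k>0$, the inequality $g_k\ge(\delta_k+\theta_kr_k)^2/(4\delta_kr_k)$ keeps $r_k$ away from $0$ and $\infty$.
- If $(k,l)\in H$, admissibility gives $\sqrt{r_k/r_l}+\sqrt{r_l/r_k}\le2/\sqrt{\delta_k\delta_l}$. By Condition 2, every $r_k$ is then bounded away from $0$ and $\infty$.
- If $(k,l)\in H$, then $\delta_lr_k^2/(4r_l)\le s_k\le r_k/\delta_k$.
- Since $\pi_kg_k\le L$, we have $r_k-\delta_ks_k\ge\pi_k\delta_k/(4L)$.

The sublevel set is thus compact, and a minimizer $(r,s)$ exists.

*Step 3: an optimal block design.* Increasing all $s_k$ increases every $e_{kl}$ at a positive rate, so the Mangasarian–Fromovitz constraint qualification holds. The Karush–Kuhn–Tucker conditions provide a symmetric nonnegative matrix $W$, supported on tight pairs, with $\nabla G=\sum_{k,l}W_{kl}\nabla e_{kl}$.

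Differentiating (S1) with $x$ fixed, and then setting $x=v_k^*$, gives

$$\frac{\partial g_k}{\partial r_k}=-\frac{v_k^*(v_k^*-\theta_k)}{\delta_k},\qquad\frac{\partial g_k}{\partial s_k}=(v_k^*)^2.$$

Stationarity therefore reads

$$\pi_k\,\frac{v_k^*(v_k^*-\theta_k)}{\delta_k}=\sum_lW_{kl}, \tag{S3}$$

$$\pi_k\,(v_k^*)^2=\sum_lW_{kl}\sqrt{s_l/s_k}. \tag{S4}$$

Define

$$B_{kl}=\frac{W_{kl}}{\pi_k\pi_l\,v_k^*v_l^*}. \tag{S5}$$

Equation (S4) says that $T\phi=\phi$ for $\phi_k=\sqrt{s_k}\,v_k^*>0$, so $B$ is a block design. Equation (S3) says that $v^*=\theta+\Delta Tv^*$, so $\tau(B)=\pi^\top v^*$. Finally, (S1) at $x=v_k^*$, combined with (S3) and (S4), gives

$$V=G(r,s)=\pi^\top v^*+\sum_{k,l}W_{kl}e_{kl}=\pi^\top v^*=\tau(B).$$

*Step 4: conclusion.* Step 1 and Lemma 1(a) now prove part 1.

For an optimal network, all three terms in (S2) vanish. The first gives $v=v^*>0$, and the second then forces every tie to be tight. This proves part 2.

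Steps 2 and 3 apply to any positive vector of shares. For part 3, take the minimizer for the limiting shares. Admissibility does not involve the shares, so Step 1 gives $\max_Z\tau_T(Z)\le V+o(1)$. Lemma 1(b) gives the remaining claims. ∎

## S.3 Proof of Corollary 1

By scaling, take $\beta+\gamma=1$. The minimum defining $h$ is attained at some $y$, because each $y_k$ is bounded above on sublevel sets and $y_k\ge1/y_l$ for $(k,l)\in H$. Put

$$r_k=\delta,\qquad s_k=\delta\,\frac{y_k+\delta}{1+\delta y_k}.$$

Then $r_k-\delta s_k=\delta(1-\delta^2)/(1+\delta y_k)>0$. For $(k,l)\in H$,

$$(y_k+\delta)(y_l+\delta)-(1+\delta y_k)(1+\delta y_l)=(1-\delta^2)(y_ky_l-1)\ge0.$$

So $(r,s)$ is admissible, with $g_k=(1+\delta y_k)/(1-\delta^2)$. This proves the upper bound.

The constraints defining $h$ are linear in $\log y$. Hence there is a symmetric $W\ge0$, supported on pairs in $H$ with $y_ky_l=1$, such that $\pi_ky_k=\sum_lW_{kl}$. Put $B_{kl}=W_{kl}/(\pi_k\pi_l)$. Then $T\mathbf 1=y$ and $Ty=\mathbf 1$.

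Thus $B$ is a block design with $\phi=\mathbf 1+y$, and it does not depend on $\delta$. Its effects are $(\mathbf 1+\delta y)/(1-\delta^2)$, which match the upper bound.

Taking $y=\mathbf 1$ shows that $h\le1$. By the spectral theorem, $\langle\mathbf 1,(I-\delta A)^{-1}\mathbf 1\rangle=1/(1-\delta)$ exactly when $A\mathbf 1=\mathbf 1$, that is, when degrees are equal. ∎

## S.4 Proof of Corollary 2

Let group 1 be the influencers and put $\omega=\sqrt{(1-p)/p}$. Then $p\le p^*$ exactly when $\omega\ge2/(1-\delta)$. For $t\in(0,1]$, the matrix

$$T=\begin{pmatrix}1-t^2&t\omega\\ t/\omega&0\end{pmatrix}$$

satisfies $\pi_1T_{12}=\pi_2T_{21}$ and fixes $(1,t/\omega)^\top$, so it comes from a block design. Solving $v=\theta+\delta Tv$ gives

$$\tau(B)=\frac{p\,(1+\delta t\omega)}{(1-\delta)(1+\delta t^2)}.$$

In each case we exhibit a value of $t$ and an admissible point with $G=\tau(B)$.

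*Case $p\ge p^*$.* Put $R=\sqrt{1+\delta\omega^2}$ and $t=\omega/(1+R)$. Then $t\le1$, with equality only at $p=p^*$, and $\tau(B)=p(1+R)/\{2(1-\delta)\}$. Take

$$(r_1,s_1)=(\delta R,\ \delta R),\qquad(r_2,s_2)=\big((2-\delta)R,\ R/\delta\big).$$

We have $r_1=s_1$, $r_2\le s_2$ and $r_1+r_2=2\sqrt{s_1s_2}$. Also $r_1-\delta s_1=\delta(1-\delta)R$ and $r_2-\delta s_2=(1-\delta)R$. The point is admissible, and

$$G=p\,\frac{(1+R)^2+\delta\omega^2}{4(1-\delta)R}=\frac{p\,(1+R)}{2(1-\delta)}.$$

*Case $p\le p^*$.* Take $t=1$, so that $\tau(B)=p(1+\delta\omega)/(1-\delta^2)$. With $b=1+(1+\delta^2)\omega/(2\delta)$, take

$$(r_1,s_1)=\big(\delta(1+\delta\omega),\ \delta^2b\big),\qquad(r_2,s_2)=(\delta+\omega,\ b).$$

Then $r_1+r_2=2\sqrt{s_1s_2}$ and $r_2\le s_2$, while

$$s_1-r_1=\delta(1-\delta)\Big\{\frac{(1-\delta)\omega}2-1\Big\}\ge0.$$

Also $r_1-\delta s_1=\delta(1-\delta^2)(2+\delta\omega)/2$ and $r_2-\delta s_2=(1-\delta^2)\omega/2$. The point is admissible, and

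$$G=\frac{p\,(2+\delta\omega)}{2(1-\delta^2)}+\frac{(1-p)\,\delta}{2\omega(1-\delta^2)}=\frac{p\,(1+\delta\omega)}{1-\delta^2}.$$

Substituting for $\omega$ gives the stated formulas. Disjoint stars with $m$ followers each have norm $\sqrt m=\omega$ and realize $T$ with $t=1$. ∎

## S.5 Proof of Corollary 3

Let $M=(I-\delta A)^{-1}$.

*Part 1.* Without ties between groups, $M$ is block diagonal. Writing $\mathbf 1_k$ for the indicator of group $k$, we get $\tau_T=\sum_k\theta_k\langle\mathbf 1_k,M\mathbf 1_k\rangle\le\bar\theta/(1-\delta)$.

*Part 2.* Put $\xi=\theta+\sigma\mathbf 1$ and $\zeta=\theta-\sigma\mathbf 1$, so that $\|\xi\|^2=2\sigma(\sigma+\bar\theta)$ and $\|\zeta\|^2=2\sigma(\sigma-\bar\theta)$. We use the polarization argument behind Buzano's inequality. For every symmetric matrix $Q$,

$$4\sigma\,\langle\mathbf 1,Q\theta\rangle=\langle\xi,Q\xi\rangle-\langle\zeta,Q\zeta\rangle. \tag{S6}$$

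The eigenvalues of $M$ lie between $1/(1+\delta\ell)$ and $1/(1-\delta)$. Hence

$$\tau_T(Z)\le\frac{\sigma+\bar\theta}{2(1-\delta)}-\frac{\sigma-\bar\theta}{2(1+\delta\ell)}, \tag{S7}$$

which rearranges to the stated bound.

For $B_{kl}=\xi_k\xi_l/\|\xi\|^2$, the matrix $T$ is the projection onto $\xi>0$. Since $\langle\mathbf 1,\xi\rangle\langle\xi,\theta\rangle/\|\xi\|^2=(\sigma+\bar\theta)/2$,

$$\tau(B)=\bar\theta+\frac\delta{1-\delta}\cdot\frac{\sigma+\bar\theta}2=\frac{\bar\theta}{1-\delta}+\Gamma_1.$$

*Part 3.* Suppose all $r_k$ equal one number $c$. The constraints for the pairs $(k,k)$ give $s_k\ge c$, so

$$V\ge\frac{\delta/c+2\bar\theta+\sigma^2c/\delta}{4(1-\delta)}\ge\frac{\sigma+\bar\theta}{2(1-\delta)}.$$

This contradicts (S7), because $\sigma>\bar\theta$.

Since all pairs are permitted, replacing $(r_k,s_k)$ by $(r_l,s_l)$ preserves admissibility, and so cannot decrease $g_k$. Thus

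$$\frac{\delta+\theta_kr_k}{\sqrt{r_k-\delta s_k}}\le\frac{\delta+\theta_kr_l}{\sqrt{r_l-\delta s_l}}.$$

Multiplying by the same inequality with $k$ and $l$ exchanged gives $(\theta_k-\theta_l)(r_k-r_l)\le0$.

Two ties $ij$ and $i'j'$ of an optimal network are tight by Theorem 2.2. Hence

$$(r_i+r_j)(r_{i'}+r_{j'})=4\sqrt{s_is_js_{i'}s_{j'}}\ge(r_i+r_{j'})(r_{i'}+r_j).$$

The right side minus the left side equals $(r_i-r_{i'})(r_j-r_{j'})$, which is therefore nonpositive.

Associate with each tie the closed interval between the scores of its endpoints. By the last inequality, any two of these intervals intersect. They therefore share a point $r^*$.

*Part 4.* The upper bound follows from part 2 and $\ell\le1$. The rank-one network has ties within every group. Two groups have different scores, so by part 3 this network is not optimal. ∎

## S.6 Proof of Proposition 1

Expand

$$\tau_T(Z)=\sum_{n\ge0}\delta^n\langle\mathbf 1,A^n\theta\rangle. \tag{S8}$$

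Terms with odd $n$ are nonpositive. For even $n\ge2$, the eigenvalues of $A^n$ lie in $[0,1]$, so (S6) gives $\langle\mathbf 1,A^n\theta\rangle\le(\sigma+\bar\theta)/2$. Summing and passing to the limiting shares proves the upper bound.

For the lower bound, choose any $J=\lfloor\sqrt N\rfloor$ units as hubs. Put $\xi_k=\theta_k+\sigma$, $c=1/\max_k\xi_k$ and $\kappa^2=\sum_k\pi_k\xi_k^2$. Tie each other unit $i$ to each hub independently with probability $c\xi_i$.

By Chernoff's inequality and a union bound, the following holds uniformly, with probability tending to one. Each non-hub $i$ has $(1+o(1))Jc\xi_i$ neighbors, and each hub has $(1+o(1))Nc\pi_l\xi_l$ neighbors in group $l$. Fix graphs with this property.

Let $\phi$ equal $\xi_i/\kappa$ off the hubs and zero on them. Let $\psi$ equal $\sqrt{N/J}$ on the hubs and zero elsewhere. With $L=c\kappa\sqrt{NJ}$, we have entrywise

$$Z\phi=(1+o(1))L\psi,\qquad Z\psi=(1+o(1))L\phi.$$

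The Collatz–Wielandt bounds, applied to $\phi+\psi$, give $\|Z\|\sim L$.

The restriction of $\theta$ to the hubs has norm $o(1)$, so $A\theta=\langle\phi,\theta\rangle\psi+o(1)$ in norm. By induction, for each fixed $n\ge1$, the vector $A^n\theta$ equals $\langle\phi,\theta\rangle\psi+o(1)$ if $n$ is odd and $\langle\phi,\theta\rangle\phi+o(1)$ if $n$ is even.

Now $\langle\mathbf 1,\psi\rangle\to0$ and $\langle\mathbf 1,\phi\rangle\langle\phi,\theta\rangle\to(\sigma+\bar\theta)/2$. Dominated convergence in (S8) completes the proof. ∎

## S.7 Proof of Proposition 2

Let $\hat\eta$ range over a small closed ball around $\eta$, and let $(\hat r,\hat s)$ minimize (2) for $\hat\eta$. We have $V(\hat\eta)\le\max_k\hat\theta_k/(1-\max_k\hat\delta_k)$. The bounds in Step 2 of Section S.2 therefore hold uniformly: $(\hat r,\hat s)$ stays in a compact set, and $\hat r_k-\hat\delta_k\hat s_k$ stays away from zero.

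It follows that $(\hat r,\hat s)$ remains admissible for all $\eta'$ in a ball of fixed radius around $\hat\eta$, small enough for Condition 2 to hold throughout. On that ball, define

$$F(\eta')=G(\hat r,\hat s;\eta')-\tau_T(\hat Z;\eta').$$

By Theorem 2, $F\ge0$ and $F(\hat\eta)=0$, so $\nabla F(\hat\eta)=0$.

The second derivatives of $F$ are bounded uniformly in $\hat\eta$, $\hat Z$ and $N$. For $G$ this follows from the bounds just stated. For $\tau_T$ it follows from $\|A\|=1$ and the norm bound on $(I-\Delta A)^{-1}$. Taylor's theorem gives

$$0\le V(\eta')-\tau_T(\hat Z;\eta')\le F(\eta')\le C\|\eta'-\hat\eta\|_\infty^2.$$

Taking $\eta'=\eta$ proves part 2.

Taking $\hat\eta=\eta$ instead shows that $V(\eta')$ differs from $G(r,s;\eta')$ by $O(\|\eta'-\eta\|_\infty^2)$. So $V$ is differentiable at $\eta$, with the same gradient as $G(r,s;\cdot)$. Differentiating (S1) in $\theta_k$ and $\delta_k$ at $x=v_k^*$ gives the formulas in part 1. ∎

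## S.8 Statement and Proof of Lemma 1

A block design makes $T$ self-adjoint with norm one in the $\pi$-weighted inner product. Hence $v^B=(I-\Delta T)^{-1}\theta$ is well defined.

**Lemma 1.** Let $B$ be a block design for the shares $\pi$.

(a) If group $k$ has exactly $N\pi_k$ units, there is a feasible network, constant on pairs of groups, with $\tau_T(Z)=\tau(B)$.

(b) If the shares tend to $\pi$ and $Z$ is drawn as in Theorem 2.3, then $Z$ is feasible with probability tending to one, and $\tau_T(Z)\to\tau(B)$ in probability.

*Proof.* (a) Give weight $B_{kl}/N$ to each pair of units in distinct groups $k$ and $l$. If $B_{kk}>0$, give weight $B_{kk}\pi_k/(N\pi_k-1)$ to each pair of distinct units in group $k$.

Each unit of group $k$ then has total weight $T_{kl}$ toward group $l$. So $Z$ acts as $T$ on vectors that are constant on groups. In particular $Z\phi=\phi$, which shows that all degrees are positive and $\|Z\|=1$. Therefore $v(Z)=v^B$.

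(b) By Chernoff's inequality and a union bound, with probability tending to one, every unit of group $k$ has $N\rho_N(T_{kl}+o(1))$ neighbors in group $l$, uniformly over units.

On this event, $Z\phi=(1+o(1))N\rho_N\phi$ entrywise. So all degrees are positive and $\|Z\|\sim N\rho_N$. It follows that $(I-\Delta A)v^B=\theta+o(1)$ uniformly over units. The norm bound on $(I-\Delta A)^{-1}$ gives $\|v(Z)-v^B\|\to0$, and hence $\tau_T(Z)\to\pi^\top v^B=\tau(B)$. ∎
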